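# Leave-one-out error and stability of learned combinations of classifiers: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $T$ machines with outputs in $[-1,1]$ are trained on $\ell$ points, and that the coefficients of their combination are chosen on the same points subject to $T\sum_t c_t^2\le1$. We study the expected largest difference between the test error and the leave-one-out error, both with soft margin $\delta$, when the coefficients are held fixed during the leave-one-out computation. For randomized machines that are $\beta$-stable in mean square, the worst case is of exact order $\min\{1,(\sqrt\beta+\ell^{-1/2})/\delta\}$. For prescribed coefficients the dependence on $\beta$ is known to be linear. Linear dependence also fails for deterministic machines. For small $\delta$ and $\ell$ a sufficiently large polynomial in $1/\delta$, we construct machines with uniform stability $O(\delta^{3/2})$ such that, with probability close to one, some combination has all its leave-one-out margins at least $\delta$, while every combination that fits the training set has test error nearly $1/2$ or more. Under uniform stability the best exponent of $\beta$ lies between $1/2$ and $2/3$, and proving any exponent above $1/2$ would give a polynomial lower bound for an explicit linear data structure problem.

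**Keywords:** Cross-Validation, Stacking, Combinations of Machines, Stability, Lower Bounds

## 1. Introduction

The coefficients of an ensemble are often learned from the data that were used to train its members. In stacking (Wolpert, 1992; Breiman, 1996) they are fitted to the leave-one-out outputs of the members, as a protection against overfitting. This paper asks how much protection is obtained when the members are stable.

Evgeniou, Pontil and Elisseeff (2004) bounded the test error of a voting combination in terms of its deterministic leave-one-out error at margin $\delta$. For a combination of stability $\beta$, their remainder is of order $\beta\sqrt\ell/\delta+\ell^{-1/2}$. Their coefficients are fixed in advance. They also experimented with coefficients learned by a linear support vector machine (SVM), and left the extension of their bounds to this architecture as an open problem.

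For fixed coefficients the theory has since been sharpened. Up to logarithms, the remainder is $\beta/\delta+\ell^{-1/2}$ with high probability (Feldman and Vondrák, 2019; Bousquet et al., 2020), and lower bounds for a single stable algorithm are known (Liu and Lu, 2020; Dewasurendra, 2026). By a union bound, selecting one of $T$ stable machines costs only a factor $\log T$. Moreover, for machines that do not depend on the data, margin bounds hold over the whole convex hull at a cost logarithmic in $T$ (Schapire et al., 1998; Koltchinskii and Panchenko, 2002). These facts suggest a remainder $(\beta+\ell^{-1/2})/\delta$, up to logarithms, for learned combinations.

We show that this is false. Table I summarizes the results. In our examples the outputs on the training points coincide with the leave-one-out outputs, so fitting the second layer to the latter gives no protection. The examples are artificial machines. For machines that are stable in the norm of a fixed kernel, such as SVMs, we show that the linear rate survives up to a logarithm.

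*Table I.* Expected difference between test and leave-one-out error at margin $\delta$. Outputs are in $[-1,1]$ and $T\sum c_t^2\le1$. Constants and truncation at 1 are omitted. The last lower bound assumes $\beta\le\ell^{-\nu}$ for a fixed $\nu>0$.

| Coefficients | Stability | Upper bound | Worst-case lower bound |
|---|---|---|---|
| prescribed | mean square | $\beta/\delta+\ell^{-1/2}$ (known) | |
| learned | mean square | $(\beta^{1/2}+\ell^{-1/2})/\delta$ | $(\beta^{1/2}+\ell^{-1/2})/\delta$ |
| learned | uniform | $(\beta^{1/2}+\ell^{-1/2})/\delta$ | $(\beta^{2/3}+\ell^{-1/2})/\delta$ |

The closest earlier work concerns stable data-dependent hypothesis sets. Foster et al. (2019) apply this notion to learned weights and learned representations. Each of their stability bounds contains either a term of order $\beta\sqrt\ell$ or a measure of the diameter of the set. Tuci et al. (2025) use a block argument under a first-moment stability assumption, which is weaker than ours. In the present setting it gives the rate $\beta^{1/3}$. Our upper bound is a refinement of that argument. The main contribution of this paper is the lower bounds.

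Section 2 fixes the notation and recalls the case of prescribed coefficients. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 relates the remaining gap to data structures.

## 2. Background and Notations

The training set $D=(z_1,\dots,z_\ell)$ consists of independent points $z_i=(\mathbf x_i,y_i)$ from a distribution $P$ on $\mathcal X\times\{-1,1\}$. We take $\mathcal X$ countable. We write $D^i$ for $D$ with $z_i$ deleted, the other points keeping their indices. Throughout, $\beta,\delta\in(0,1]$.

### 2.1. LEARNED COMBINATIONS

A *first layer* consists of $T$ machines $f_D^t:\mathcal X\to[-1,1]$. They may depend on a random seed $\omega$ that is independent of the data, for example a choice of subsamples. The same seed is used on $D$ and on $D^i$. For $c\in\mathbb R^T$ let

$$F_{c,D}=\sum_{t=1}^Tc_tf_D^t,\qquad B_T=\Big\{c:\ T\sum_tc_t^2\le1\Big\}.$$

The set $B_T$ gives the unit ball of a second-layer SVM with kernel $\frac1T\sum_tf_D^t(\mathbf x)f_D^t(\mathbf x')$. It contains the uniform vote. Every $c\in B_T$ satisfies $\|c\|_1\le1$ and

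$$|\langle c,v\rangle|\le\|v\|_T:=\Big(\frac1T\sum_tv_t^2\Big)^{1/2}.\tag{1}$$

### 2.2. LEAVE-ONE-OUT ERROR AND STABILITY

A point is misclassified if its margin $yF_{c,D}(\mathbf x)$ is at most zero. Let $R(c)$ and $\mathrm{Err}(c)$ be the test and training misclassification rates. With $\pi_\delta(u)=\min\{1,\max\{0,1+u/\delta\}\}$, define

$$R_\delta(c)=\mathbb E_{(\mathbf x,y)}\,\pi_\delta(-yF_{c,D}(\mathbf x)),\qquad \mathrm{DLoo}_\delta(c)=\frac1\ell\sum_{i=1}^\ell\pi_\delta(-y_iF_{c,D^i}(\mathbf x_i)).$$

Then $R\le R_\delta$. The second quantity is the deterministic leave-one-out error of Evgeniou et al. (2004). The machines are retrained when a point is removed, but $c$ is not. Thus it is the criterion that a stacking procedure sees when it chooses $c$.

**Definition (Stability).** A first layer is *uniformly $\beta$-stable* if
$$|f_D^t(\mathbf x)-f_{D^i}^t(\mathbf x)|\le\beta\quad\text{for all }t,D,i,\mathbf x,\omega.$$
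It is *$\beta$-stable in mean square* if
$$\mathbb E_\omega\big(f_D^t(\mathbf x)-f_{D^i}^t(\mathbf x)\big)^2\le\beta^2\quad\text{for all }t,D,i,\mathbf x.$$

The first notion is that of Bousquet and Elisseeff (2002). For stability averaged over a seed see Elisseeff et al. (2005) and Yuan and Li (2023). For example, a uniformly $\beta_r$-stable machine trained on a random subsample of size $r$ is $\beta_r\sqrt{r/\ell}$-stable in mean square.

Our main quantity is

$$\Gamma_2(\ell,\beta,\delta)=\sup\ \mathbb E\sup_{c\in B_T}|R_\delta(c)-\mathrm{DLoo}_\delta(c)|.$$

The outer supremum is over $\mathcal X$, $P$, $T$ and all first layers that are $\beta$-stable in mean square. Restricting it to uniformly $\beta$-stable layers defines $\Gamma_\infty\le\Gamma_2$.

For comparison we recall the bound for prescribed coefficients. It follows from a known covariance argument (Kale et al., 2011; Bousquet et al., 2020).

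**THEOREM 2.1.** *If the first layer is $\beta$-stable in mean square and $c$ is fixed with $\|c\|_1\le1$, then*
$$\mathbb E|R_\delta(c)-\mathrm{DLoo}_\delta(c)|\le\frac{5\beta}\delta+\frac1{2\sqrt\ell}.$$

**Proof:** Let $\xi_i$ be the expected loss of $F_{c,D^i}$ minus its loss at $z_i$. Let $\mathbb E_i$ denote integration over $z_i$. Then $\mathbb E_i\xi_i=0$ and $\mathbb E\xi_i^2\le1/4$.

For $j\ne i$, resampling $z_j$ changes $F_{c,D^i}(\mathbf x_i)$ by at most $4\beta$ in $L^2$, by four applications of stability. Hence
$$\mathbb E\xi_i\xi_j=\mathbb E(\xi_i-\mathbb E_j\xi_i)(\xi_j-\mathbb E_i\xi_j)\le16\beta^2/\delta^2.$$
Finally, $R_\delta(c)-\mathrm{DLoo}_\delta(c)$ differs from $\frac1\ell\sum_i\xi_i$ by at most $\beta/\delta$ in $L^2$. □

## 3. Leave-One-Out Error Bounds for Learned Combinations

We use the following form of symmetrization and contraction (Ledoux and Talagrand, 1991). For a fixed class $\mathcal F$, independent points $z_1,\dots,z_b$ and independent uniform signs $\epsilon_i$,

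$$\mathbb E\sup_{F\in\mathcal F}\Big|\mathbb E_{(\mathbf x,y)}\pi_\delta(-yF(\mathbf x))-\frac1b\sum_i\pi_\delta(-y_iF(\mathbf x_i))\Big|\le\frac4\delta\,\mathbb E\sup_{F\in\mathcal F}\Big|\frac1b\sum_i\epsilon_iF(\mathbf x_i)\Big|.\tag{2}$$

**THEOREM 3.1.** *If the first layer is $\beta$-stable in mean square, then*
$$\mathbb E\sup_{c\in B_T}|R_\delta(c)-\mathrm{DLoo}_\delta(c)|\le\frac{9\sqrt\beta+4\ell^{-1/2}}\delta.$$
*If it is uniformly $\beta$-stable, the same bound multiplied by $\sqrt{2\ln(2T)}$ holds for the supremum over $\|c\|_1\le1$.*

**Proof:** Fix $b\le\ell$. The leave-one-out error is the average, over all sets $I$ of $b$ indices, of the leave-one-out error restricted to $I$. It is therefore enough to bound the deviation for one such $I$.

Let $\bar f^t$ be the conditional expectation of $f_D^t$ given $\omega$ and the points outside $I$. Write $\mathbf f_D$ and $\bar{\mathbf f}$ for the vectors of outputs. Since $f^t_{D^j}$ does not depend on $z_j$, the Efron–Stein inequality gives, for each $\mathbf x$,
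$$\mathbb E(f_D^t(\mathbf x)-\bar f^t(\mathbf x))^2\le\sum_{j\in I}\mathbb E(f_D^t(\mathbf x)-f_{D^j}^t(\mathbf x))^2\le b\beta^2.$$
Thus $\mathbb E\|\mathbf f_D(\mathbf x)-\bar{\mathbf f}(\mathbf x)\|_T\le\beta\sqrt b$ at an independent test point.

For $i\in I$, the pair $(\mathbf f_{D^i},\bar{\mathbf f})$ is independent of $z_i$. We may therefore replace $\mathbf x_i$ by an independent test point, and obtain
$$\mathbb E\|\mathbf f_{D^i}(\mathbf x_i)-\bar{\mathbf f}(\mathbf x_i)\|_T\le\beta+\beta\sqrt b.$$
By (1), replacing the machines by $\bar{\mathbf f}$ in both errors costs at most $3\beta\sqrt b/\delta$ in the expected supremum.

The points in $I$ are independent of $\bar{\mathbf f}$. By (1) and (2), the remaining deviation is at most
$$\frac4\delta\,\mathbb E\Big\|\frac1b\sum_{i\in I}\epsilon_i\bar{\mathbf f}(\mathbf x_i)\Big\|_T\le\frac4{\delta\sqrt b}.$$
Taking $b=\min\{\ell,\lceil1/\beta\rceil\}$ proves the first claim.

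For the second, use the maximum norm in place of $\|\cdot\|_T$. By the bounded differences inequality, $f_D^t(\mathbf x)-\bar f^t(\mathbf x)$ is sub-Gaussian with variance parameter $b\beta^2$. Each coordinate of the last average is sub-Gaussian with parameter $1/b$. Taking the maximum of $T$ absolute values multiplies both estimates by $\sqrt{2\ln(2T)}$. □

Notice that $2\sqrt\beta\le\beta\sqrt\ell+\ell^{-1/2}$. At a fixed margin, and in expectation, a remainder of the order found by Evgeniou et al. therefore extends to learned coefficients, with $\beta$ the stability of the members.

More holds if the machines are stable in a kernel norm, as SVMs are (Bousquet and Elisseeff, 2002). The next proof uses an idea of Liu et al. (2017), which is to confine such a machine to a ball around its mean.

**THEOREM 3.2.** *Suppose that $f_D^t$ belongs to the Hilbert space of a fixed kernel $K^t$ with $K^t(\mathbf x,\mathbf x)\le1$, and that always $\|f_D^t-f_{D^i}^t\|_{K^t}\le\beta$. Then*
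$$\mathbb E\sup_{c\in B_T}|R_\delta(c)-\mathrm{DLoo}_\delta(c)|\le\frac{\beta\big(5+4\sqrt{2\ln(T\ell)}\big)+4\ell^{-1/2}}\delta+\frac1\ell.$$

**Proof:** Condition on $\omega$ and put $\bar f^t=\mathbb E_Df_D^t$. The Efron–Stein inequality, applied in an orthonormal basis, gives $\mathbb E\|f_D^t-\bar f^t\|_{K^t}^2\le\ell\beta^2$. By bounded differences, with probability at least $1-1/\ell$ all $T$ of these norms are at most $\rho=\beta\sqrt\ell\,(1+\sqrt{2\ln(T\ell)})$.

On this event every combination belongs to the fixed class
$$\Big\{\sum_tc_t(\bar f^t+h^t):\ c\in B_T,\ \|h^t\|_{K^t}\le\rho\Big\}.$$
Since $\mathbb E\|\frac1\ell\sum_i\epsilon_iK^t(\mathbf x_i,\cdot)\|_{K^t}^2\le1/\ell$, inequality (1) bounds the Rademacher average of this class by $(1+\rho)/\sqrt\ell$. Now apply (2). The soft margin training error differs from $\mathrm{DLoo}_\delta$ by at most $\beta/\delta$, which completes the proof. □

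## 4. Lower Bounds for Learned Combinations

By Theorem 2.1, a prescribed combination is controlled as soon as $\beta\ll\delta$ and $\ell$ is large. The next result shows that a learned one can fail completely in this regime.

**THEOREM 4.1.** *Let $0<\varepsilon<1/2$ and $\kappa>2$. There are $L,\delta_0>0$ with the following property. Whenever $\delta\le\delta_0$ and $L\delta^{-2}\le\ell\le\delta^{-\kappa}$, there are a noise-free distribution and a first layer of $T\le\delta^{-2}$ machines such that, with probability at least $1-\varepsilon$:*

1. *some $c\in B_T$ has all its training and leave-one-out margins at least $\delta$, so that $\mathrm{Err}(c)=\mathrm{DLoo}_\delta(c)=0$;*
2. *every $c\in\mathbb R^T$ satisfies $R(c)+\mathrm{Err}(c)\ge\frac12-\varepsilon$.*

*The first layer can be chosen to be of either of the following kinds:*

- *(A) randomized and $16\delta^2$-stable in mean square;*
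- *(B) deterministic, symmetric in the training points, and uniformly $L\delta^{3/2}$-stable.*

The same examples give lower bounds at every margin.

**THEOREM 4.2.** *For all $\ell\ge1$ and $\beta,\delta\in(0,1]$,*
$$\frac1{13}\min\Big\{1,\frac{\sqrt\beta+\ell^{-1/2}}\delta\Big\}\le\Gamma_2(\ell,\beta,\delta)\le9\min\Big\{1,\frac{\sqrt\beta+\ell^{-1/2}}\delta\Big\}.$$
*For every $\nu>0$ there is $L_\nu$ such that, if $\beta\le\ell^{-\nu}$,*
$$\Gamma_\infty(\ell,\beta,\delta)\ge\frac1{L_\nu}\min\Big\{1,\frac{\beta^{2/3}+\ell^{-1/2}}\delta\Big\}.$$
*Both lower bounds remain true with $R-\mathrm{DLoo}_\delta$ in place of $|R_\delta-\mathrm{DLoo}_\delta|$.*

The idea is as follows. One machine outputs a weak signal plus a disturbance that is stable. The other machines can cancel the disturbance on all training points at once, but doing so doubles it on every unseen point.

### 4.1. A PARITY CONSTRUCTION

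Parities of the sample are a classical source of counterexamples for cross-validation (Kearns and Ron, 1999). Here the coefficients store many parities, much as a syndrome is stored in a secure sketch (Dodis et al., 2008).

Let $W$ and $V$ be finite sets. To each $w\in W$ assign a set of *cells* $N(w)\subseteq V$, which may depend on the seed. The input $\mathbf x=(w,\sigma)$ is uniform on $W\times\{-1,1\}$, and its label is $y=\sigma$. For a training set of any size, let $n_D(w)$ be the number of $j$ with $w_j=w$, and define

$$\chi_D(v)=(-1)^{\#\{j:\,v\in N(w_j)\}},\qquad Y_D(w)=\sum_{v\in N(w)}\chi_D(v),\qquad s_D(w)=(-1)^{n_D(w)}Y_D(w).$$

Thus $s_D=Y_D$ at unseen $w$, and $s_D=-Y_D$ at any $w$ seen exactly once. Also, $s_D(w)$ is the value that $Y_D(w)$ takes after all copies of $w$ are deleted from $D$. Consequently

$$s_{D^i}(w_i)=s_D(w_i),\qquad |s_D(w)-s_{D^i}(w)|\le2|N(w)\cap N(w_i)|\quad(w\ne w_i).\tag{3}$$

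Suppose that we have a number $a>0$ and data-independent functions $g_1,\dots,g_M:W\to[-1,1]$ such that every $Y_D$ can be written as

$$Y_D=\sum_{t=1}^Mb_tg_t\qquad\text{with}\qquad Ma^2\sum_tb_t^2\le1.\tag{4}$$

The first layer has $T=2M$ machines. They are $g_1,\dots,g_M$ and $M$ copies of
$$f_D^0(w,\sigma)=\gamma\sigma+a\,s_D(w),$$
where $\gamma>0$ and $a$ will be small enough that $|f_D^0|\le1$.

Let $p_D$ be the fraction of $w\in W$ with $a|Y_D(w)|<\gamma$. Let $p$ be an upper bound on $\mathbb Ep_D$ for samples of sizes $\ell$ and $\ell-1$.

**LEMMA 4.1.** *There are data-dependent $c^+,c^-\in B_T$ with the following properties.*

*(a) If $w_1,\dots,w_\ell$ are distinct, all training and leave-one-out margins of $c^+$ equal $\gamma/2$.*

*(b) If they are distinct, every $c\in\mathbb R^T$ satisfies*
$$R(c)+\mathrm{Err}(c)\ge\frac{1-p_D}2-\frac\ell{|W|}-\Delta.$$
*Here $\Delta\ge0$ does not depend on $c$, and $\mathbb E\Delta\le L_0\sqrt{T/\ell}$ for an absolute constant $L_0$.*

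*(c) We have*
$$\mathbb E\big[R(c^-)-\mathrm{DLoo}_\delta(c^-)\big]\ge\frac{1-p}2\min\Big\{1,\frac\gamma{2\delta}\Big\}-\frac{2\ell}{|W|}.$$

**Proof:** Let $c^\pm$ give weight $ab_t/2$ to $g_t$ and weight $\pm1/(2M)$ to each copy of $f^0$. By (4), $T\|c^\pm\|_2^2\le\frac12+\frac12$. The resulting combinations are
$$F_{c^\pm,D}=\tfrac12(\pm f_D^0+aY_D).$$
By (3), each machine has the same output at $\mathbf x_i$ whether it is trained on $D$ or on $D^i$. Part (a) now follows from $s_D(w_i)=-Y_D(w_i)$.

For (b), write $F_{c,D}=c_0f_D^0+G$ with $G$ in the span of the $g_t$, and set
$$U_\pm(w,\sigma)=c_0\gamma+\sigma\big(G(w)\pm c_0aY_D(w)\big).$$
The margin of $F_{c,D}$ is $U_+$ at unseen $w$ and $U_-$ on the training set.

By (4), $U_-$ belongs to the span of $1,\sigma g_1,\dots,\sigma g_M$, which does not depend on the data. The sets $\{U\le0\}$ with $U$ in this span have VC dimension at most $M+1\le T$. Let $\Delta$ be the largest absolute difference between their empirical and true probabilities. The standard VC bound (Devroye and Lugosi, 2001) gives $\mathbb E\Delta\le L_0\sqrt{T/\ell}$. We obtain
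$$R(c)+\mathrm{Err}(c)\ge P(U_+\le0)+P(U_-\le0)-\frac\ell{|W|}-\Delta.$$
If $a|Y_D(w)|\ge\gamma$, at least one of the numbers $G(w)\pm c_0aY_D(w)$ has absolute value at least $|c_0|\gamma$. The corresponding $U_\pm(w,\sigma)$ is then nonpositive for one value of $\sigma$. The two probabilities therefore add up to at least $(1-p_D)/2$.

For (c), the margin of $c^-$ at unseen $w$ is $-\gamma/2$, so $R(c^-)\ge1-\ell/|W|$. With probability at least $1-\ell/|W|$, the value $w_i$ occurs only once. In that case the leave-one-out margin at $z_i$ is
$$-\gamma/2-\sigma_i\,aY_{D^i}(w_i).$$
The pair $(w_i,\sigma_i)$ is uniform and independent of $D^i$ and the seed. Hence this expression is at least $\gamma/2$ with probability at least $(1-p)/2$. A margin of at least $\gamma/2$ has loss at most $1-\min\{1,\gamma/(2\delta)\}$, and (c) follows. □

### 4.2. RANDOM CELLS

Let $m\ge4$ be a power of two and $V=\{0,1\}^{\log_2m}$. The seed is a uniformly random map $h:W\to V$, and $N(w)=\{h(w)\}$. Take
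$$g_t(w)=(-1)^{\langle t,h(w)\rangle}\quad(t\in V),\qquad M=m,\qquad a=\gamma=m^{-1/2}.$$
Let the $b_t$ be the Walsh coefficients of $\chi_D$. Parseval's identity gives $\sum_tb_t^2=1$, so (4) holds. Since $|Y_D|=1$, we have $p=0$ and $|f_D^0|\le1$.

Two distinct elements of $W$ share their cell with probability $1/m$. By (3), the layer is $(2/m)$-stable in mean square. The set $W$ can be as large as we wish.

### 4.3. POLYNOMIAL CELLS

For uniform stability, every pair of distinct elements must share only a small fraction of their cells. We use graphs of polynomials, as in Kautz and Singleton (1964) and Nisan and Wigderson (1994).

Let $q$ be prime, $4\le k<q$ and $0<\zeta\le1$. Let $W$ be the $q^k$ monic polynomials of degree $k$ over $\mathbb F_q$. Put $V=\mathbb F_q^2$ and
$$N(w)=\{(u,w(u)):u\in\mathbb F_q\},\qquad a=\frac1{3kq^{3/2}},\qquad\gamma=\zeta a\sqrt q=\frac\zeta{3kq}.$$
Then $|f_D^0|\le\gamma+aq\le1$. Distinct graphs meet in at most $k-1$ cells. By (3), the layer is uniformly $q^{-3/2}$-stable.

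To obtain (4) we use Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38). It states that a polynomial $w$ of degree $k$, $1\le k<q$, satisfies $|\sum_ue^{2\pi\mathrm i\,w(u)/q}|\le(k-1)\sqrt q$. The functions
$$e_t(v)=\cos(2\pi\langle t,v\rangle/q)+\sin(2\pi\langle t,v\rangle/q),\qquad t\in\mathbb F_q^2,$$
form an orthonormal basis for the uniform distribution on $V$. For $t\ne0$ put
$$g_t(w)=\frac1{2k\sqrt q}\sum_{v\in N(w)}e_t(v).$$
If the second coordinate of $t$ is zero, this sum vanishes. Otherwise Weil's bound gives $|g_t|\le1$. Add $q$ copies of the constant function 1, so that $M=q^2+q-1\le2q^2$.

Write $\chi_D=\sum_t\hat\chi_te_t$, where $\sum_t\hat\chi_t^2=1$. Then $Y_D$ is represented by the coefficient $2k\sqrt q\,\hat\chi_t$ on $g_t$ and $\hat\chi_0$ on each constant. The squares of these coefficients add up to at most $4k^2q$. Since $2q^2\cdot a^2\cdot4k^2q=8/9$, condition (4) holds.

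**LEMMA 4.2.** *If $\ell-1\ge6q^2$, one can take $p=\zeta+2q^{-1/2}$.*

**Proof:** Fix $w$ and a sample size $n\ge6q^2$. The vector $(\chi_D(u,w(u)))_{u\in\mathbb F_q}$ is the coordinatewise product of $n$ independent sign vectors. The $j$-th of them equals $-1$ exactly at the roots of $w_j-w$. This difference is a uniform polynomial of degree less than $k$, so any four of its values are independent and uniform.

Fix a nonempty $J\subseteq\mathbb F_q$ and $u_0\in J$. Given the value at $u_0$, Bonferroni's inequality shows that there is no root outside $u_0$ with probability at least
$$1-\frac{q-1}q+\binom{q-1}2q^{-2}-\binom{q-1}3q^{-3}\ge\frac{q-1}{2q}-\frac16\ge\frac16.$$
Thus the number of roots in $J$ is odd with probability at least $1/(6q)$, and even with probability at least $1/(6q)$. The product of the coordinates in $J$ therefore has expectation at most $(1-1/(3q))^n\le e^{-2q}$ in absolute value.

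By Fourier inversion, the density of the vector with respect to the uniform distribution on $\{-1,1\}^q$ is at most $1+2^qe^{-2q}\le1+e^{-q}$. A sum of $q$ independent signs takes each value with probability at most $q^{-1/2}$. At most $\zeta\sqrt q+1$ of its values lie in $(-\zeta\sqrt q,\zeta\sqrt q)$. Hence
$$\Pr\big(|Y_D(w)|<\zeta\sqrt q\big)\le\zeta+q^{-1/2}+e^{-q}.$$
Averaging over $w$ proves the lemma. □

### 4.4. PROOFS OF THE THEOREMS

**Proof of Theorem 4.1:** For (A), use random cells with $m$ the largest power of two not exceeding $1/(4\delta^2)$. Then $\gamma/2\ge\delta$, $T\le\delta^{-2}$ and $2/m\le16\delta^2$. Take $|W|\ge\ell^2/\delta$.

For (B), use polynomial cells with $\zeta=\varepsilon^2/2$ and $k=\lceil2\kappa\rceil+1$. By Bertrand's postulate, for small $\delta$ there is a prime $q>k$ with
$$\frac\zeta{12k\delta}\le q\le\frac\zeta{6k\delta}.$$
Then $\gamma/2\ge\delta$ and $T\le4q^2\le\delta^{-2}$. The stability is at most $(12k/\zeta)^{3/2}\delta^{3/2}$. For $L\ge2$, Lemma 4.2 applies.

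In both cases $\ell^2/|W|\to0$ as $\delta\to0$, uniformly over the allowed $\ell$. For small $\delta$ the $w_i$ are therefore distinct with probability at least $1-\varepsilon/2$. Moreover,
$$\mathbb E\Big[\frac{p_D}2+\frac\ell{|W|}+\Delta\Big]\le\frac{\varepsilon^2}4+\frac{L_0}{\sqrt L}+o(1)\le\frac{\varepsilon^2}2$$
for $L$ large and $\delta$ small. By Markov's inequality, the quantity in brackets exceeds $\varepsilon$ with probability at most $\varepsilon/2$. Parts (a) and (b) of Lemma 4.1 complete the proof. □

**Proof of Theorem 4.2:** The upper bound follows from Theorem 3.1.

We first treat the sampling term, by a standard example. Let $\mathbf x$ be uniform on $\{0,1\}^n$ and $y=1$, and let the machines be all $T=2^n$ Walsh functions. Consider the function that equals $\ell^{-1/2}$ on the training inputs and zero elsewhere. By Parseval's identity its coefficients belong to $B_T$. Its test error is at least $1-\ell2^{-n}$. Letting $n\to\infty$ gives

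$$\Gamma_\infty(\ell,\beta,\delta)\ge\min\{1,\ell^{-1/2}/\delta\}.\tag{5}$$

Next use random cells with $4/\beta\le m<8/\beta$, so that $\gamma\ge\sqrt\beta/3$. Letting $|W|\to\infty$ in Lemma 4.1(c) gives $12\,\Gamma_2\ge\min\{1,\sqrt\beta/\delta\}$. Adding (5) proves the first lower bound.

For the second, we may assume $\ell>25\beta^{-4/3}$, since otherwise (5) suffices. Choose a prime $q\in[\beta^{-2/3},2\beta^{-2/3}]$. Then $6q^2\le\ell-1$ and $\ell\le q^{3/(2\nu)}$. If $q$ is below a constant depending on $\nu$, then so is $\ell$, and (5) again suffices.

Otherwise use polynomial cells with $k=\lceil3/(2\nu)\rceil+3$ and $\zeta=1/4$. The layer is uniformly $\beta$-stable, $p\le1/2$ and $\ell/|W|\le q^{-3}$. Put $\mu=\min\{1,1/(24kq\delta)\}$. Lemma 4.1(c) gives
$$\Gamma_\infty\ge\mu/4-2q^{-3}\ge\mu/8.$$
Together with (5), this proves the claim. All these estimates were obtained for $R-\mathrm{DLoo}_\delta$. □

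Notice that Theorem 4.1 applies to any method of training the second layer. On the event of the theorem, the hard margin linear SVM separates the data and so has test error at least $\frac12-\varepsilon$. The soft margin SVM minimizes the average hinge loss plus $\lambda T\|c\|_2^2$. Comparison with $c^+/\delta$ shows that its training error is at most $\lambda/\delta^2$, so its test error is at least $\frac12-\varepsilon-\lambda/\delta^2$. A bias term does not help, since the constants already lie in the span of the machines. Yet $B_T$ contains an almost perfect classifier, namely $-c^-$.

The theorem also covers convex combinations. After adding the negatives of the machines, $c^+/\|c^+\|_1$ becomes a convex combination whose margins are no smaller, and the span is unchanged. Taking $\ell=\lfloor\delta^{-3}\rfloor$ gives the following.

**COROLLARY 4.1.** *Let $\alpha>2/3$. There is no constant $L$ such that all deterministic uniformly $\beta$-stable first layers satisfy*
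$$\mathbb E\sup_c\big[R(c)-\mathrm{DLoo}_\delta(c)\big]\le L\ln^L(3T\ell)\,\frac{\beta^\alpha+\ell^{-1/2}}\delta,$$
*whether $c$ ranges over $B_T$ or over convex combinations. For randomized layers that are $\beta$-stable in mean square, the same is true for every $\alpha>1/2$.*

## 5. The Exponent for Uniformly Stable Machines

For uniform stability we have not determined the best exponent of $\beta$ in $[1/2,2/3]$. This section identifies an obstacle to improving the upper bound.

A *linear data structure* for a matrix $A$ over $\mathbb F_q$, with space $S$ and query time $\tau$, is a factorization $A=QE$ in which $Q$ has at most $S$ columns and at most $\tau$ nonzero entries in each row. Consider explicit matrices with $n$ columns and polynomially many rows, over fields of polynomial size. At space $n^{1+\nu}$, the best published lower bound on $\tau$ that we know of is a constant. Dvir et al. (2019) discuss this problem and relate it to matrix rigidity.

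For a prime $q>5$, let $W$ be the monic polynomials of degree five over $\mathbb F_q$, and put
$$N(w)=\{(u,w(u)):1\le u\le(q-1)/2\}.$$
Let $A_q$ be the incidence matrix of these sets. It has $q^5$ rows and $n=q(q-1)/2$ columns.

**THEOREM 5.1.** *Suppose that $\Gamma_\infty(\ell,\beta,1)=O(\beta^\alpha+\ell^{-1/2})$, uniformly in $\ell$ and $\beta$, for some $\alpha\in(1/2,1]$. Let $0<\nu<(2\alpha-1)/5$. Then, for all large primes $q$, the matrix $A_q$ has no linear data structure over $\mathbb F_q$ with space $n^{1+\nu}$ and query time $n^\nu$.*

**Proof:** Suppose that such a structure exists. Expand the entries of $Q$ in binary, move the powers of two into $E$, and pad with zeros. This gives $A_q=QE$ with $Q$ a zero-one matrix that has at most $\tau$ ones in each row and $S$ columns. Here $S$ is a power of two and
$$1\le\tau\le q^{2\nu+o(1)},\qquad q^2\le S\le q^{2+2\nu+o(1)}.$$

Let the input be uniform on $W$, let all labels be 1, and take $\ell=q^4$. Apply $E$ to the sum of the incidence vectors of $N(w_1),\dots,N(w_\ell)$. Represent the entries of the result in $\{0,\dots,q-1\}$ and divide by $q$, obtaining $v\in[0,1)^S$. Using real arithmetic, define
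$$Z(w)=(Qv)_w\in[0,\tau],\qquad\phi(w)=\frac1q\sum_{j:\,w_j\ne w}|N(w)\cap N(w_j)|.$$
Then $Z(w)-\phi(w)\equiv n_D(w)(q-1)/(2q)$ modulo 1. Hence $\cos2\pi(Z-\phi)$ equals 1 at unseen points and is negative at points seen once. Write $\Lambda(u)=\mathbb E_wu(w)-\frac1\ell\sum_iu(w_i)$. Since $\ell/|W|=1/q$,

$$\mathbb E\,\Lambda\big(\cos2\pi(Z-\phi)\big)\ge1-3/q\ge1/2.\tag{6}$$

Put
$$s_1=\frac{\arcsin(\cos2\pi\phi)}{2\pi},\qquad s_2=\frac{\arcsin(\sin2\pi\phi)}{2\pi}.$$
These are 1-Lipschitz functions of $\phi$ with values in $[-\frac14,\frac14]$. They are therefore uniformly $(4/q)$-stable, and their values at $w_i$ do not change when $z_i$ is deleted. The addition formulas give

$$2\cos2\pi(Z-\phi)=\sin2\pi(Z+s_1)-\sin2\pi(Z-s_1)+\cos2\pi(Z-s_2)-\cos2\pi(Z+s_2).\tag{7}$$

For $\psi(u)=\sin2\pi u$ or $\cos2\pi u$, and $u\in[-1,\tau+1]$, Taylor's formula reads
$$\psi(u)=\psi(-1)+\psi'(-1)(u+1)_++\int_{-1}^{\tau+1}\psi''(\theta)(u-\theta)_+\,d\theta.$$
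The hinge functions in this formula have total absolute weight at most $2\pi+4\pi^2(\tau+2)\le125\tau$. Since $\Lambda$ vanishes on constants, (6) and (7) imply

$$\mathbb E\sup\big|\Lambda\big((Z\pm s_e-\theta)_+\big)\big|\ge\frac1{500\tau},\tag{8}$$

where the supremum is over the sign, $e\in\{1,2\}$ and $\theta\in[-1,\tau+1]$.

It remains to realize these functions as combinations. Let $H_1,\dots,H_S\in\{-1,1\}^S$ be the Walsh vectors, and put $a=1/(\tau\sqrt S)$. The first layer has $T=4S$ machines: the functions $g_t=QH_t/\tau$, and $S$ copies of each of $as_1$, $as_2$ and 1. It is uniformly $(4/q^2)$-stable.

We have $Z=\tau\sum_t\hat v_tg_t$ with $\sum_t\hat v_t^2\le1$. Spreading weights equally over copies, the function $F=\frac a4(Z\pm s_e-\theta)$ has coefficients with
$$T\|c\|_2^2\le\frac{2+a^2\theta^2}4\le1.$$
In particular $|F|\le1$, so its loss is $\pi_1(-F)=1-F_+$. By (8),
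$$\Gamma_\infty(q^4,4/q^2,1)\ge\frac a{2000\tau}\ge q^{-1-5\nu-o(1)}.$$
By hypothesis the left side is $O(q^{-2\alpha})$. As $1+5\nu<2\alpha$, this is impossible for large $q$. □

Notice that the theorem does not prove the exponent $1/2$ optimal for uniform stability. It shows that $1/2$ is optimal if such data structures exist for every $\nu>0$ and infinitely many $q$. Any improvement of the exponent in Theorem 3.1 must therefore rule them out.

## 6. Conclusions

Learning the coefficients of a combination changes what the stability of its members can guarantee. Under mean-square stability, the worst-case dependence on $\beta$ changes from linear to exactly $\sqrt\beta$. The condition $\beta\ll\delta$, which suffices for prescribed coefficients, must be replaced by $\beta\ll\delta^2$. Even for deterministic machines, uniform stability of order $\delta^{3/2}$ is compatible with zero leave-one-out error and a test error near one half.

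For machines that are stable in a fixed kernel norm, the linear rate survives up to a logarithm. The examples show that this cannot be deduced from the stability of the outputs alone. The exact exponent under uniform stability remains open between $1/2$ and $2/3$.
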